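# One State Too Many: The Equilibrium Threshold in Multi-Sender Persuasion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study persuasion by $n\ge2$ senders who simultaneously commit to one signaling policy each, using $k\ge2$ signals. Suppose the receiver has a unique optimal action in every state. Hossain et al. (2024) showed that if there are at most $k^{n-1}$ states or at most $k^{n-1}$ actions, some Nash equilibrium reveals that action. We show that this guarantee cannot be extended by a single state, even if one asks only for existence. A game with $k^{n-1}+1$ states and actions can lack even a *local* equilibrium. This holds under every tie-breaking rule if $k\ge3$, and under a fixed priority rule if $k=2$.

Allowing larger action sets, we prove three more results for all tie-breaking rules. With $N>k^{n-1}$ states and nonnegative sender utilities summing to one, the smallest attainable total regret has worst-case value exactly $(n-1)(N-k^{n-1}+1)/N$. With $k^{n-1}+1$ states, a game can have equilibria, all of which reveal arbitrarily little. Finally, deciding whether an equilibrium exists is NP-hard with exactly $k^{n-1}+1$ states.

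## 1 Introduction

In Bayesian persuasion (Kamenica & Gentzkow, 2011), an informed sender commits to a way of disclosing information in order to steer a receiver's decision. When several senders address the same receiver, they play a game among themselves, and predictions about this game usually presuppose an equilibrium. With rich signals, one is easy to find. If every sender announces the state, none of them can hide it alone.

Signals are often coarse, however. Rating agencies issue letter grades, and referees recommend acceptance or rejection. Hossain et al. (2024) observed that senders can make up for this by coding. With $n$ senders and $k$ signals each, they can encode $k^{n-1}$ messages so that any $n-1$ signals determine the message. Suppose the receiver has a unique optimal action in each state, as he will in all of our games. Coding then gives an equilibrium that reveals this action whenever
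$$\min(|\Omega|,|\mathcal A|)\le k^{n-1},\tag{1}$$
where $\Omega$ is the set of states and $\mathcal A$ the set of actions.

A counting argument shows that no larger code of this kind exists, but it does not rule out other equilibria. The senders have $k^n$ joint signals, their policies may be random, and a sender who could conceal information may not wish to. One might therefore hope that some useful guarantee survives beyond (1). We examine four candidates.

- **Local equilibria.** Hossain et al. propose local equilibrium as a practical relaxation. We give a simple game with $N$ states and $N$ actions that has a local equilibrium if and only if $N\le k^{n-1}$ (Theorem 2). Tie-breaking is arbitrary for $k\ge3$ and by fixed priority for $k=2$.
- **Approximate equilibria.** With $N>k^{n-1}$ states, the senders can still encode the $k^{n-1}-1$ likeliest states and pool the rest. In the worst case over constant-sum games, no profile has smaller total regret. For the largest individual regret in general games, this profile is worst-case optimal up to a factor $1-1/n$ (Theorem 3).
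- **Informative equilibria.** One state beyond (1), a game may have equilibria while all of them leave the receiver's belief arbitrarily close to the prior in expectation (Theorem 4).
- **Efficient computation.** One state beyond (1), it is NP-hard to distinguish games with an exact equilibrium from games with no equilibrium of inverse-polynomial accuracy (Theorem 5).

The last three constructions use more actions than states, and they work under every tie-breaking rule.

### 1.1 Additional Related Work

The model, the sufficient condition (1), and the notion of local equilibrium that we use come from Hossain et al. (2024). They also prove that best responses are NP-hard to compute and that equilibria are PPAD-hard to find. Their PPAD reduction needs only two states, but its receiver is indifferent among all actions and the hard instance is written into the tie-breaking rule. Theorem 5 uses a growing number of states and needs neither feature.

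Gentzkow & Kamenica (2017) study senders who can correlate their signals arbitrarily. Ravindran & Cui (2022) study conditionally independent signals with $k\ge|\Omega|$, and show that zero-sum competition typically forces full revelation. Their senders deviate by steering posteriors into favorable regions, which is the closest precedent for the deviations in Theorems 3–5. Their deviations use up to $|\Omega|$ signals, whereas ours use two.

Koessler et al. (2022) prove existence with finite message sets when designers may randomize over policies and tie-breaking is part of the equilibrium. We follow Hossain et al. in having each sender commit to one policy. With few signals the distinction matters, because a publicly realized lottery over $k$-signal policies is generally not a $k$-signal policy.

In another line of work, each sender discloses only her own component of the state (Au & Kawai, 2020; Teja et al., 2026). The incentive to edge past a rival at a tie, which we use in Theorem 2, is familiar from that literature. Dughmi et al. (2016) and Aybas & Turkel (2019) study a single sender with few signals, and the former prove hardness of finding her optimal policy. To our knowledge, no earlier work determines the threshold for existence in the common-state model or the worst-case regret beyond it.

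## 2 Model

**Preliminaries.** A game has finite sets $\Omega$ of states and $\mathcal A$ of actions, a prior $\mu_0$, a receiver utility $v(\omega,a)$, and sender utilities $u_1(\omega,a),\dots,u_n(\omega,a)$. It is *regular* if $v(\omega,\cdot)$ has a unique maximizer for every $\omega$. The signal set $\mathcal S$ has $k$ elements. Throughout, $n,k\ge2$ and
$$m=k^{n-1}.$$

**Persuasion.** Each sender $i$ publicly commits to a policy $\pi_i(\cdot\mid\omega)\in\Delta(\mathcal S)$. In state $\omega$, the joint signal $s$ has probability $\pi(s\mid\omega)=\prod_i\pi_i(s_i\mid\omega)$. The receiver forms the posterior $\mu_s$ and takes an optimal action. A *tie-breaking rule* selects among optimal actions. It may be random, and it may depend on both $\pi$ and $s$.

We write $\bar u_i(\pi)$ for sender $i$'s expected utility and $P$ for the joint law of state and signals. For a value $t$ of $s_{-i}$, we write $\mu_t$ for the posterior given $t$ alone. There are $m$ possible values of $t$. Posteriors are considered only at signals of positive probability.

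**Definition 1.** The *regret* of sender $i$ at $\pi$ is $\sup_{\pi_i'}\bar u_i(\pi_i',\pi_{-i})-\bar u_i(\pi)$. The *total regret* is the sum over senders. The profile is a *$\gamma$-approximate Nash equilibrium* if every regret is at most $\gamma$, and a *Nash equilibrium* (NE) if this holds with $\gamma=0$.

**Definition 2.** A profile is a *local NE* if, for some $\epsilon>0$, no sender gains from any policy within distance $\epsilon$ of her own.

## 3 Theoretical Results

Our starting point is the following result, whose short proof we recall.

**Proposition 1 [Hossain et al., 2024, Theorem 4 and its proof].** *For any partition of $\Omega$ into at most $m$ blocks, there is a deterministic profile whose signals depend only on the block, and in which any $n-1$ signals identify the block. Consequently, every regular game satisfying (1) has an NE that reveals the optimal action.*

Identify $\mathcal S$ with $\mathbb Z_k$ and assign to the blocks distinct words whose coordinates sum to zero. We call this the *coded profile* of the partition. After any unilateral deviation the receiver still learns the block. For the second claim, group the states by their optimal action.

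### 3.1 Existence of Local Equilibria

The *guessing game* $\Gamma_N$ has $\Omega=\mathcal A=\{1,\dots,N\}$ and a uniform prior. The receiver wants to name the state, and every sender wants him to fail:
$$v(\omega,a)=\mathbf 1[a=\omega],\qquad u_i(\omega,a)=-c_i(\omega)\,\mathbf 1[a=\omega].$$
Here $c_1(\omega)=1+\alpha\omega$, $c_2(\omega)=1-\alpha\omega$, and $c_i\equiv1$ for $i\ge3$, for any fixed $0<\alpha<1/N$. The game is regular, and the senders' preferences can be arbitrarily close to identical.

**Theorem 2 [Exact Threshold].** *Suppose that $k\ge3$ and tie-breaking is arbitrary, or that $k=2$ and the receiver takes the smallest optimal action. For a profile $\pi$ of $\Gamma_N$, the following are equivalent:*

1. *$\pi$ is a local NE;*
2. *$\pi$ is an NE;*
3. *any $n-1$ signals determine the state.*

*In particular, $\Gamma_N$ has a local NE if and only if $N\le k^{n-1}$.*

Thus every sender wants secrecy, yet the only equilibria reveal everything. The proof (Appendix A.1) has three steps. The disagreement between senders 1 and 2 rules out ties. Without ties, a sender whose signal ever affects the guess gains by garbling it slightly. Finally, if no single signal affects the guess, the uniform prior forces the profile to be a code.

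Some tie at the prior is unavoidable in such an example. If one action is uniquely optimal at $\mu_0$, then uniformly random signals form a local NE, because small deviations never change the action. The next result shows that the nonexistence of global equilibria needs no such coincidence.

### 3.2 Approximate Equilibria

For $N>m$, let
$$\rho=1-\frac{m-1}{N}.$$

**Theorem 3 [Worst-Case Regret].** *Let $N>m$. The following hold under every tie-breaking rule.*

*(a) Every regular game with $\min(|\Omega|,|\mathcal A|)\le N$ and sender utilities in $[0,1]$ has a $\rho$-approximate NE. If $\sum_iu_i\equiv1$, this profile has total regret at most $(n-1)\rho$.*

*(b) For every $\delta>0$ there is a regular game with $N$ states in which every profile has total regret at least $(n-1)(\rho-\delta)$. Its sender utilities lie in $[0,1]$, sum to one, and depend only on the action. In particular, at every profile some sender has regret at least $(1-1/n)(\rho-\delta)$.*

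At $N=m+1$ we have $\rho=2/N$. Hence (1) is the exact threshold for guaranteed existence of an NE for all $n,k\ge2$, however ties are broken. At $N=k^n$ the joint signal could still carry the whole state, yet $\rho>1-1/k$. The lower bound also persists, with an arbitrarily small loss, on an open set of priors and utilities (Appendix A.3).

To prove (b), we let the receiver award a prize according to his posterior mean. Each sender's winning set is a union of thin periodic sets, which we call *combs*, placed at widely separated scales. By tuning a single parameter of a two-signal policy, one scale at a time, a sender moves all sufficiently uncertain posteriors into her own winning set at once. This is a finite version of a classical fact: a dense open set can have tiny measure and still contain a translate of every finite set (see Oxtoby, 1980, for background).

### 3.3 Information in Equilibrium

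Even when equilibria exist, the information they convey need not decline gradually past the threshold.

**Theorem 4 [Collapse of Information].** *For every $N>m$ and $0<\delta<1$, there is a regular game with $N$ states, a uniform prior, and $\mathrm{poly}(N/\delta)$ actions with the following properties under every tie-breaking rule. Sending constant signals is an NE, and every NE satisfies*
$$\mathbb E\,\|\mu_s-\mu_0\|_1\le\delta .$$

When $N=m+1$, giving each sender one more signal restores a fully revealing equilibrium in the same game, by Proposition 1.

### 3.4 Equilibrium Computation

**Theorem 5 [NP-Hardness at the Threshold].** *There is an absolute constant $c_0>0$ with the following property. Fix either $n\ge2$ or $k\ge2$, and let the other be part of the input. For explicitly given regular games with $N=k^{n-1}+1$ states and sender utilities in $[-2,2]$, it is NP-hard to distinguish between two cases:*

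- *some profile is an NE under every tie-breaking rule;*
- *no profile is a $c_0N^{-7}$-approximate NE under any tie-breaking rule.*

*Finding a $c_0N^{-7}$-approximate NE is NP-hard even when the first case is promised.*

Theorems 4 and 5 follow from one construction (Appendix A.4). Given a system of linear inequalities, it builds a game in which every equilibrium approximately pools some nonempty set $T$ of states and reveals the others. The indicator vector of $T$ must solve the system. If the only solution is $T=\Omega$, information collapses. If the system encodes a Boolean formula, we obtain hardness.

## 4 Discussion

Condition (1) came from one coding construction. Our results show that, in the worst case over regular games, it marks the point where existence, informativeness, and efficient computation all fail.

Several questions remain. For $k=2$, we rule out local equilibria under one tie-breaking rule only, although Theorem 3 rules out global equilibria under all rules. The game in Theorem 3(b) has exponentially many actions, and we do not know whether polynomially many suffice for the same bound. A factor $1-1/n$ separates our bounds on the largest individual regret. Finally, none of our lower bounds covers senders who may use lotteries over policies.

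## A Proofs

### A.1 Proof of Theorem 2

If any $n-1$ signals determine the state, no deviation changes the outcome. So statement 3 implies statement 2, which implies statement 1. Statement 3 requires $N\le m$, and Proposition 1 achieves it when $N\le m$. It remains to show that statement 1 implies statement 3.

Let $\pi$ be a local NE. Put $M(s)=\max_\omega P(s,\omega)$ and call $s$ *live* if $M(s)>0$. For live $s$, let $O(s)$ be the set of maximizers and let $a(s)\in O(s)$ be the receiver's possibly random action. Sender $i$'s expected loss is
$$\sum_{s\text{ live}}M(s)\,\mathbb E\,c_i(a(s)).$$

We use one family of deviations. Fix a signal $r$, positive weights $x_\omega$, and a small $\delta>0$. In state $\omega$, sender $i$ sends $r$ with probability $\delta x_\omega$ and otherwise follows $\pi_i$. The new joint law is
$$P'(s,\omega)=(1-\delta x_\omega)P(s,\omega)+\delta x_\omega\,\mathbf 1[s_i=r]\,P(s_{-i},\omega).\tag{2}$$
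For small $\delta$ this deviation is unprofitable, and at each live $s$ the new optimal actions lie in $O(s)$. Signals that were not live have total probability $O(\delta)$.

**Step 1: there are no ties.** With sums over live $s$, define
$$R_1=\sum_sM(s)\big(\mathbb Ea(s)-\min O(s)\big),\qquad R_2=\sum_sM(s)\big(\max O(s)-\mathbb Ea(s)\big).$$
Let $D(s)=M(s)(\max O(s)-\min O(s))$ and $D=\sum_sD(s)=R_1+R_2$. For $i\in\{1,2\}$, sender $i$'s loss is $B_i+\alpha R_i$, where $B_i=\sum_sM(s)\min_{\omega\in O(s)}c_i(\omega)$.

Choose $r$ with $\sum_{s:s_i=r}D(s)\le D/k$, and apply (2) with $x_\omega=c_i(\omega)$. At a live $s$ with $s_i\ne r$, the unique new optimal action is the element of $O(s)$ that minimizes $c_i$. The new loss is therefore at most $B_i+\alpha D/k+O(\delta)$. Letting $\delta\to0$ gives
$$R_1\le D/k,\qquad R_2\le D/k.$$
If $k\ge3$, then $D\le2D/k$ forces $D=0$. If the receiver takes the smallest optimal action, then $D=R_2\le D/k$, and again $D=0$. So $O(s)=\{a(s)\}$ for every live $s$.

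**Step 2: no single signal affects the guess.** Fix any $i$ and $r$, and apply (2) with $x_\omega=1/c_i(\omega)$. Then
$$c_i(\omega)P'(s,\omega)=c_i(\omega)P(s,\omega)-\delta P(s,\omega)+\delta\,\mathbf 1[s_i=r]\,P(s_{-i},\omega).$$
By Step 1, actions at live signals do not change. At all other signals, the first two terms on the right vanish. Hence the loss changes by at most
$$\delta\Big(\sum_t\max_\omega P(t,\omega)-\sum_sM(s)\Big),$$
where $t$ ranges over the values of $s_{-i}$. This quantity must be nonnegative. On the other hand, for every $t$,
$$\max_\omega\sum_{s_i}P\big((s_i,t),\omega\big)\le\sum_{s_i}\max_\omega P\big((s_i,t),\omega\big).$$
So equality holds for every $t$, and a single state maximizes $P((s_i,t),\cdot)$ for all $s_i$. Therefore two live signals that differ in one coordinate lead to the same action.

**Step 3: the profile is a code.** Join two live signals when they differ in exactly one coordinate. The support of $\pi(\cdot\mid\omega)$ is a product set, so it lies in one component of this graph.

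On a component $C$ the action is a constant $a$, by Step 2. Since $P(s,a)>0$ on $C$, the support of state $a$ lies in $C$. Suppose the support of another state $\omega$ also lies in $C$. Step 1 gives $P(s,\omega)<P(s,a)$ for all $s\in C$, and summing over $C$ gives $1/N<1/N$, a contradiction.

Thus distinct states have their supports in distinct components. These supports are at Hamming distance at least two, so they remain disjoint when any coordinate is deleted. This is statement 3. ∎

### A.2 Tilts, Combs, and Menus

The remaining constructions use $\Omega=\{1,\dots,N\}$ with the uniform prior. For a belief $\beta$, define
$$y_\omega=\omega/N,\qquad \bar y(\beta)=\sum_\omega\beta(\omega)y_\omega,\qquad e(\beta)=1-\max_\omega\beta(\omega).$$

**Tilts.** For $0\le x\le1/2$, the *tilt* $\tau_x$ is the policy that sends a signal $+$ with probability $(1+xy_\omega)/2$ and a signal $-$ otherwise. If the other senders' signals induce the belief $\beta$, the final posterior is $\beta^{x}$ after $+$ and $\beta^{-x}$ after $-$, where
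$$\beta^x(\omega)=\beta(\omega)\,\frac{1+xy_\omega}{1+x\bar y(\beta)}.$$

**Lemma 1.** *For $|x|\le1/2$,*
$$\tfrac12e(\beta)\le e(\beta^x)\le2e(\beta),\qquad\|\beta^x-\beta\|_1\le|x|,\qquad\frac{e(\beta)}{5N^2}\le\frac{d}{dx}\bar y(\beta^x)\le1.$$

*Proof.* Write $\bar y=\bar y(\beta)$. The ratio $(1+xy_\omega)/(1+x\bar y)$ lies in $[1/2,2]$, and $e(\beta)=\min_\omega\beta(\Omega\setminus\{\omega\})$. This gives the first claim. For the second,
$$\|\beta^x-\beta\|_1=\frac{|x|\,\mathbb E_\beta|y-\bar y|}{1+x\bar y}\le|x|,$$
because $\mathbb E_\beta|y-\bar y|\le1/2$.

For the third, let $V=\operatorname{Var}_\beta(y)\le1/4$. Then $\bar y(\beta^x)=\bar y+xV/(1+x\bar y)$, whose derivative is $V/(1+x\bar y)^2\in[4V/9,\,4V]$. Two independent draws from $\beta$ differ with probability $1-\sum_\omega\beta(\omega)^2\ge e(\beta)$, and their $y$-values are then at least $1/N$ apart. So $V\ge e(\beta)/(2N^2)$. ∎

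**Combs.** Let $L=2m$. Given $0<\lambda\le1/2$ and $0<\ell\le1/2$, put
$$h=\frac{\lambda\ell}{2},\qquad w=\frac{\lambda h}{4L}.$$
A *$(\lambda,\ell)$-comb* is a set $C=\bigcup_{j\in\mathbb Z}[o+jh,\;o+jh+w]$. The intervals are its *teeth*, and $w$ is its *width*. We choose the offset $o$ so that no tooth has any $y_\omega$ as an endpoint. Each state excludes at most two of the $2N+1$ multiples of $h/(2N+1)$ in $[0,h)$, so one of these multiples will do.

**Lemma 2.** *Let $C$ be a $(\lambda,\ell)$-comb of width $w$, and let $I$ be an open interval of length $\ell$. Consider at most $L$ continuously differentiable functions $g$ on $I$, each with $\lambda\le|g'|\le1$.*

- *(Hit) Each $g$ maps some open subinterval of $I$ of length $w$ into the interior of $C$.*
- *(Miss) On some open subinterval of $I$ of length $w$, all the functions avoid $C$.*

*Proof.* Each $g$ is strictly monotone, and $g(I)$ has length between $2h$ and $\ell=2h/\lambda$. In particular, $g(I)$ contains a whole tooth. The preimage of that tooth's interior is an open interval of length at least $w$, which proves the first claim.

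Each $g(I)$ meets at most $2/\lambda+2\le3/\lambda$ teeth, and the preimage of a tooth is an interval of length at most $w/\lambda$. Altogether there are at most $3L/\lambda$ such preimages, of total length at most $3Lw/\lambda^2=3\ell/8$. Their complement in $I$ has length at least $\ell/2$ and at most $4L/\lambda$ components. One component has length at least $\lambda\ell/(8L)\ge w$. ∎

**Menus.** A *menu* is a finite list of affine functions on $\Delta(\Omega)$. We specify a receiver by several menus. An action selects one item from each, and its utility in state $\omega$ is the sum of the selected functions at the point mass on $\omega$. At belief $\beta$, the receiver therefore selects from each menu an item of greatest value at $\beta$. The game is regular if every menu has a unique best item at every point mass. The following two menus have this property.

- The *confidence menu at level* $\theta\in(0,1)$ consists of the constant $1-\theta$ and the functions $\beta\mapsto\beta(\omega)$. The receiver *reports doubt* if he selects the constant. He must do so if $e(\beta)>\theta$, and he cannot if $e(\beta)<\theta$.
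- For a finite family of combs, let $q_1<\dots<q_K$ be the endpoints of their teeth in $[-1,2]$. Note that $q_1<0$ and $q_K>1$. The *interval menu* has the items $\beta\mapsto\sum_{r\le j}(\bar y(\beta)-q_r)$ for $1\le j<K$. Item $j$ is best only if $\bar y(\beta)\in[q_j,q_{j+1}]$. The receiver *reports the comb* $C$ if his item satisfies $(q_j,q_{j+1})\subseteq C$. He must report $C$ if $\bar y(\beta)$ lies in its interior, and he cannot if $\bar y(\beta)\notin C$.

These conclusions hold under every tie-breaking rule.

### A.3 Proof of Theorem 3

**Part (a).** Group the states by their optimal action, and add empty groups until there are $N$. The $m-1$ likeliest groups have total probability at least $(m-1)/N$. Merge the others into one block, of probability $p\le\rho$, and use the coded profile.

No unilateral deviation changes the action outside the merged block. Let $U_i\ge0$ be that block's contribution to $\bar u_i$. Sender $i$'s regret is then at most $p-U_i\le\rho$. If the utilities sum to one, then $\sum_iU_i=p$, and the total regret is at most $(n-1)p$.

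**Part (b).** Choose $0<\theta<1/(2N)$ so small that
$$\frac{m-1}{N(1-2\theta)}\le1-\rho+\delta,$$
and put $\lambda=\theta/(10N^2)$. For $j=1,\dots,nL$, let $C_j$ be a $(\lambda,\ell_j)$-comb, where $\ell_1=1/2$ and $\ell_{j+1}$ is the width of $C_j$. Divide these combs among the senders so that each *owns* $L$ of them.

The receiver has the confidence menu at level $\theta$ and the interval menu of these combs. Sender $i$ *wins* if the receiver reports doubt, reports one of her combs, and reports no comb owned by anyone else. A winner gets $1$ and the other senders get $0$. If nobody wins, each sender gets $1/n$.

We claim that against any $\pi_{-i}$, sender $i$ has a policy that earns at least
$$\frac1n+\Big(1-\frac1n\Big)(\rho-\delta).\tag{3}$$
Current payoffs sum to one, so summing (3) over the senders proves part (b).

For each value $t$ of $s_{-i}$ with $e(\mu_t)\ge\theta/2$, consider the two functions $x\mapsto\bar y(\mu_t^{x})$ and $x\mapsto\bar y(\mu_t^{-x})$ on $(0,1/2)$. There are at most $L$ such functions, and by Lemma 1 they satisfy the hypotheses of Lemma 2. Assign them to distinct combs owned by $i$.

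Starting with $I_1=(0,1/2)$, we construct nested open intervals $I_j$ of length $\ell_j$. If a function is assigned to $C_j$, we obtain $I_{j+1}$ by applying Hit to that function. Otherwise we apply Miss to all the functions. Let sender $i$ play $\tau_x$ for some $x$ in the last interval. Whichever signal she sends, the following hold.

- If $e(\mu_t)<\theta/2$, the receiver does not report doubt, by Lemma 1. She gets $1/n$.
- If $e(\mu_t)\ge\theta/2$, he reports one of her combs and nobody else's. She gets at least $1/n$.
- If moreover $e(\mu_t)>2\theta$, he also reports doubt, by Lemma 1. She gets $1$.

Call $t$ *sharp* if $P(t)>0$ and $e(\mu_t)\le2\theta$. For sharp $t$ we have $(1-2\theta)P(t)\le\max_\omega P(t,\omega)\le1/N$. Since $N(1-2\theta)>N-1\ge m$,
$$P(t)\le\frac1{N(1-2\theta)}<\frac1m .$$
So the $m$ values of $t$ cannot all be sharp. At most $m-1$ are, and their total probability is at most $1-\rho+\delta$. This proves (3). ∎

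**Robustness.** Let $\underline u_i$ be sender $i$'s payoff when ties are broken against her. It is lower semicontinuous jointly in the profile, the prior, and the utilities, because the set of optimal actions is upper hemicontinuous. By compactness, $\min_{\pi_{-i}}\sup_{\pi_i}\underline u_i$ is lower semicontinuous in the prior and the utilities. We have shown that it is at least (3). In nearby games the senders' utilities also sum to nearly one. Hence every sufficiently close game has total regret at least $(n-1)(\rho-2\delta)$ at every profile.

### A.4 Prescribing the Pooled Set

Let $N>m$, so that $N\ge3$ and $N\ge n$. Write $\mathbf 1_T$ for the indicator vector of $T\subseteq\Omega$. Let $f_1,\dots,f_J$ be vectors in $\{0,\pm\frac13,\pm\frac23,\pm1\}^N$ that include the $N$ *size constraints* $\mathbf 1_{\{\omega\}}-\frac13\mathbf 1_\Omega$.

Call $T$ *admissible* if it is nonempty and $\langle f_j,\mathbf 1_T\rangle\le0$ for all $j$. For nonempty $T$, the size constraints say exactly that $|T|\ge3$. All constants implied by $O(\cdot)$ in this subsection are absolute.

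**Lemma 3.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\le c/N^3$ be the reciprocal of a positive integer, and put $\xi=\kappa^2/N$. In time $\mathrm{poly}(N,J,1/\kappa)$ one can construct a regular game with $N$ states, a uniform prior, and sender utilities in $[-2,2]$, such that under every tie-breaking rule:*

*(a) If $T$ is admissible and $N-|T|+1\le m$, then the coded profile for the partition into $T$ and singletons is an NE.*

*(b) If $\pi$ is a $\xi$-approximate NE, then*
$$T(\pi)=\big\{\omega:\ P\big(\mu_s(\omega)>\tfrac12\ \big|\ \omega\big)\le\tfrac12\big\}$$
*is admissible. If moreover $T(\pi)=\Omega$, then $\mathbb E\max_j\langle f_j,\mu_s\rangle=O(N^2\kappa)$.*

*Proof.* **Construction.** Define $\varphi_j(\beta)=\langle f_j,\beta\rangle-j\kappa/(J+1)$ and
$$F(\beta)=\max\{0,\varphi_1(\beta),\dots,\varphi_J(\beta)\},$$
$$G(\beta)=\sum_\omega\big(\beta(\omega)-\tfrac12\big)_+=\big(\max_\omega\beta(\omega)-\tfrac12\big)_+ .$$
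Both functions are convex, take values in $[0,1]$, and are $1$-Lipschitz in the $\ell_1$ norm. The receiver has five menus:

1. $\{0,\varphi_1,\dots,\varphi_J\}$, whose best value is $F$;
2. $\{0\}\cup\{\beta(\omega)-\frac12:\omega\in\Omega\}$, whose best value is $G$;
3. $\{\kappa,\varphi_1,\dots,\varphi_J\}$;
4. the confidence menu at level $\kappa$;
5. the interval menu of one $(\lambda,\xi)$-comb $C$, where $\lambda=\kappa/(10N^2)$.

At a point mass, the values $\varphi_j$ differ from one another and from $0$ and $\kappa$. Indeed, the entries of the $f_j$ are multiples of $1/3$, while the shifts are distinct and lie in $(0,\kappa)$. So the game is regular. It has $O(J^2N^5/\kappa^3)$ actions.

Every sender loses the amount that the receiver earns from menus 1 and 2. Given the posterior, this loss has expectation $\Phi=F+G$. In addition, sender 2 *transfers* $\kappa$ to sender 1 when the receiver selects some $\varphi_j$ from menu 3, reports doubt, and reports $C$. All sender utilities lie in $[-2,2]$.

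Put $b=\min(F,e)$, which is also $1$-Lipschitz. At posterior $\beta$:

- a transfer is possible only if $b(\beta)\ge\kappa$ and $\bar y(\beta)\in C$;
- a transfer is certain if $b(\beta)>\kappa$ and $\bar y(\beta)$ is interior to $C$.

**Proof of (a).** No deviation changes the outcome on a singleton block. At the uniform belief on $T$ we have $F=G=0$, so every sender gets $0$ there. No posterior gives any sender more than $0$, since a transfer requires $F\ge\kappa$. So no deviation is profitable.

**Proof of (b).** Let $\pi$ be a $\xi$-approximate NE. Let $Z$ be the probability of a transfer, and put
$$\Delta_i=\mathbb E\,\Phi(\mu_s)-\mathbb E\,\Phi(\mu_{s_{-i}}).$$
By Jensen's inequality, $F$ and each summand of $G$ contribute nonnegatively to $\Delta_i$.

*Step 1: we show that*
$$\Delta_i\le\kappa\ \text{ for all } i,\qquad\mathbb E\,b(\mu_s)\le15\kappa.\tag{4}$$

A sender $i\ge3$ can send a constant signal, so $\Delta_i\le\xi$. If a sender $i\in\{1,2\}$ switches to $\tau_x$ with $0<x<\xi$, then by Lemma 1 her expected loss from $\Phi$ is at most $\mathbb E\,\Phi(\mu_{s_{-i}})+2\xi$.

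Sender 2 can choose $x$ so that no transfer occurs. She applies Miss to the functions $\bar y(\mu_t^{\pm x})$ for all values $t$ of $s_{-2}$ with $e(\mu_t)\ge\kappa/2$. After any other $t$, the receiver cannot report doubt. Therefore
$$\Delta_2+\kappa Z\le3\xi.$$

Let $Q=P\big(b(\mu_{s_{-1}})>2\kappa\big)$. If $Q>0$, some value $t$ of $s_{-1}$ in this event has probability at least $Q/m$. Sender 1 applies Hit to $\bar y(\mu_t^x)$. Since $b(\mu_t^x)>2\kappa-\xi\ge\kappa$, a transfer follows whenever the others send $t$ and she sends $+$. This happens with probability at least $Q/(2m)$. Therefore
$$\Delta_1+\frac{\kappa Q}{2m}-\kappa Z\le3\xi,$$
and the same inequality holds if $Q=0$, using any $x\in(0,\xi)$.

Adding the two inequalities gives $\Delta_1+\Delta_2+\kappa Q/(2m)\le6\xi$. Hence $\Delta_1,\Delta_2\le\kappa$ and $Q\le12\kappa$, so that $\mathbb E\,b(\mu_{s_{-1}})\le14\kappa$. Since $e$ is concave and $F$ is convex, each value $t$ of $s_{-1}$ satisfies
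$$\mathbb E[b(\mu_s)\mid t]\le\min\big(\mathbb E[F(\mu_s)\mid t],\,e(\mu_t)\big)\le b(\mu_t)+\big(\mathbb E[F(\mu_s)\mid t]-F(\mu_t)\big).$$
The last term averages to at most $\Delta_1$, which proves (4).

*Step 2: three estimates.* Take $c$ small enough that $\kappa\le1/60$. If $\max_\omega\beta(\omega)>2/5$, the size constraints give $F(\beta)\ge1/15-\kappa\ge1/20$, so $e(\beta)\le20b(\beta)$. If $\max_\omega\beta(\omega)\le1/2$, then $F(\beta)\le2b(\beta)$. If some coordinate of $\beta$ lies in $(2/5,3/5)$, then $F(\beta)\ge1/20$ and $e(\beta)>2/5$, so $b(\beta)\ge1/20$.

Let $Y=\{s:\max_\omega\mu_s(\omega)\le1/2\}$. By (4), for every $\omega$,
$$\mathbb E[F(\mu_s)\mathbf 1_Y]\le30\kappa,\qquad\mathbb E[e(\mu_s)\mathbf 1_{Y^c}]\le300\kappa,\qquad P\big(|\mu_s(\omega)-\tfrac12|<\tfrac1{10}\big)\le300\kappa.\tag{5}$$

*Step 3: each state is almost always recognized or almost never.* Fix $\omega$, and define
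$$E_\omega=\{s:\mu_s(\omega)>\tfrac12\},\qquad p_\omega=P(E_\omega\mid\omega),\qquad d(s)=P(s,\omega)-\tfrac12P(s).$$
The summand $(\beta(\omega)-\frac12)_+$ of $G$ contributes to $\Delta_i$ the amount
$$\sum_t\Big[\sum_{s_i}d(s_i,t)_+-\Big(\sum_{s_i}d(s_i,t)\Big)_+\Big]=\sum_t\min\Big(\sum_{s_i}d(s_i,t)_+,\ \sum_{s_i}d(s_i,t)_-\Big),$$
where $d_-=\max(-d,0)$. By (4), this is at most $\kappa$.

We have $s\in E_\omega$ exactly when $d(s)>0$. Moreover, $P(s,\omega)\le10|d(s)|$ unless $|\mu_s(\omega)-\frac12|<\frac1{10}$. Using (5) for the exceptional signals, we obtain
$$\sum_t\min\big(P(E_\omega,\,t,\,\omega),\ P(E_\omega^c,\,t,\,\omega)\big)\le310\kappa,\tag{6}$$
where $P(E,t,\omega)$ is the probability that $s\in E$, $s_{-i}=t$, and the state is $\omega$.

The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that a bounded function $X$ of independent variables $s_1,\dots,s_n$ satisfies $\operatorname{Var}X\le\sum_i\mathbb E\operatorname{Var}(X\mid s_{-i})$. Apply it to $X=\mathbf 1_{E_\omega}$, conditionally on the state being $\omega$. Since $q(1-q)\le\min(q,1-q)$ and $\mu_0(\omega)=1/N$, inequality (6) yields $p_\omega(1-p_\omega)\le310\,nN\kappa$. Hence
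$$\min(p_\omega,1-p_\omega)=O(N^2\kappa).\tag{7}$$

*Step 4: $T=T(\pi)$ satisfies the constraints.* Let $z_\omega=P(Y\mid\omega)$. The events $Y,E_1,\dots,E_N$ partition the signals of positive probability. So the numbers $1-p_\omega-z_\omega$ are nonnegative, and their average is $\mathbb E[e(\mu_s)\mathbf 1_{Y^c}]\le300\kappa$. Together with (7), this gives
$$\|z-\mathbf 1_T\|_\infty=O(N^2\kappa).\tag{8}$$
By (5), $\langle f_j,z\rangle=N\,\mathbb E[\langle f_j,\mu_s\rangle\mathbf 1_Y]\le31N\kappa$. Therefore $\langle f_j,\mathbf 1_T\rangle\le O(N^3\kappa)<1/3$ when $c$ is small. The left side is a multiple of $1/3$, so it is at most $0$.

*Step 5: $T$ is nonempty.* Since $G(\beta)\le\frac12\max_\omega\beta(\omega)$ and $N>m$,
$$\mathbb E\,G(\mu_{s_{-1}})\le\frac12\sum_t\max_\omega P(t,\omega)\le\frac m{2N}\le\frac12-\frac1{2N}.$$
If $T$ were empty, (7) would give
$$\mathbb E\,G(\mu_s)\ge\mathbb E\max_\omega\mu_s(\omega)-\frac12\ge\frac1N\sum_\omega p_\omega-\frac12\ge\frac12-O(N^2\kappa).$$
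Then $\kappa\ge\Delta_1\ge1/(2N)-O(N^2\kappa)$, which is false when $c$ is small. So $T$ is admissible.

Finally, suppose $T=\Omega$. Then (8) gives $P(Y^c)=O(N^2\kappa)$. With (5), we conclude that $\mathbb E\max_j\langle f_j,\mu_s\rangle\le\mathbb E\,F(\mu_s)+\kappa=O(N^2\kappa)$. ∎

### A.5 Proof of Theorem 4

Apply Lemma 3 to the size constraints together with the vectors $\mathbf 1_{\{\omega\}}-\mathbf 1_{\{\omega'\}}$ for all ordered pairs of states. The set $\Omega$ is admissible, and no other set is. By Lemma 3(a), sending constant signals is an NE. By Lemma 3(b), every NE has $T(\pi)=\Omega$, and hence
$$\mathbb E\|\mu_s-\mu_0\|_1\le N\,\mathbb E\big[\max_\omega\mu_s(\omega)-\min_\omega\mu_s(\omega)\big]=O(N^3\kappa).$$
Take $\kappa=1/\lceil C_1N^3/\delta\rceil$ for a sufficiently large absolute constant $C_1$. ∎

### A.6 Proof of Theorem 5

We reduce from 3SAT. Given a formula with $q$ variables, choose the smallest value of the free parameter ($k$ or $n$) for which $m=k^{n-1}\ge q+2$. The other parameter is fixed, so $m=O(q)$. Let $N=m+1$. The states consist of one state for each variable, an anchor state $*$, and at least two padding states.

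Write $X=\mathbf 1_T$. Represent a positive literal of variable $r$ by $X_r$, and a negative literal by $X_*-X_r$. In addition to the size constraints, impose
$$X_\omega-X_*\le0\quad\text{for each state }\omega,$$
$$\tfrac13\big(X_*-\text{the sum of the clause's three literals}\big)\le0\quad\text{for each clause}.$$
All coefficients are multiples of $1/3$ in $[-1,1]$.

Every admissible set contains $*$, so its variable states define a satisfying assignment. Conversely, the true variables of a satisfying assignment, together with $*$ and the padding states, form an admissible set.

Apply Lemma 3 with $\kappa=1/\lceil N^3/c\rceil$. The game is constructed in polynomial time, and $\xi\ge c_0N^{-7}$ for an absolute constant $c_0>0$.

If the formula is satisfiable, an admissible set $T$ exists. Since $|T|\ge3$ and $N=m+1$, we have $N-|T|+1\le m$. Lemma 3(a) then gives a profile that is an NE under every tie-breaking rule. If the formula is unsatisfiable, Lemma 3(b) excludes every $\xi$-approximate NE under every rule.

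For the search problem, note that there are only $k^n\le N^2$ joint signals. So $T(\pi)$ can be computed in polynomial time from a rational profile $\pi$. By Lemma 3(b), any $\xi$-approximate NE thereby yields a satisfying assignment. ∎
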